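# Optimism in MDPs with Options without Observing Inner States

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic learning with options requires confidence intervals on the duration and the cumulative reward of each option. SUCRL obtains them from known tail parameters. FSUCRL uses two other resources instead: it observes the inner states of an option, and it is told which of them are reachable. We ask whether optimism is still possible when the inner states are hidden and only their *number* is known. It is possible exactly when every option is minimal, meaning that no smaller option has the same law of duration, reward and final state. The reason is that a finite confidence bound on the duration takes exactly as many executions as a test that all inner states are reachable. The resulting algorithm matches the leading regret term of SUCRL with the true variances. It pays an additive cost for the test, and we show that every optimistic learner pays such a cost. For options with $m$ inner states, the test takes $\Theta(m^2)$ executions for a corridor, and exponentially many for every option that has many inner states but few exits and short remaining durations.

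## 1 Introduction

Options [1] let an agent commit to temporally extended behaviors, and they turn a Markov decision process (MDP) into a semi-Markov decision process (SMDP). Part of their appeal is modularity. A high-level controller can call a skill and wait for it to return, without access to its internal state. This is a difficulty for exploration. A skill that has always returned quickly may contain a rarely visited region where it runs for a very long time, and that region may determine its value.

Fruit and Lazaric [2] adapted UCRL [3] to options by assuming known tail parameters for durations and rewards (SUCRL). Fruit, Pirotta, Lazaric and Brunskill [4] removed this requirement by estimating the Markov chain inside each option (FSUCRL). Their algorithm observes every inner transition and assumes that all declared inner states are reachable. Later analyses of options use a finite horizon, which bounds durations in advance [5]. For observed MDPs, prior knowledge can be replaced by a guess that is relaxed as the horizon grows [6, 7], but optimism then holds only once the guess is correct. The closest work on hidden states is by Hira et al. [8], who prove lower bounds for Markovian bandits by adding a rarely reached state with maximal reward. Arguments of this kind go back to Bahadur and Savage [9]. They enlarge the model, so they do not apply when its size is known.

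In this paper we give the learner one integer per option, its number of inner states, and nothing but SMDP-level observations. We prove that bounding the duration of an option is equivalent to testing the reachability assumption of [4], even when that assumption is promised. With hidden states the test can succeed if and only if the option is minimal. We turn this equivalence into an optimistic algorithm (HIDDEN-SUCRL, or HSUCRL), prove lower bounds that hold on each instance, and compute the cost of the test for concrete options. To our knowledge, this is the first optimistic algorithm for options that uses neither inner observations nor a prior bound on durations.

## 2 Preliminaries

**Options.** There are $S$ decision states and $K$ options. Option $o$ starts in a decision state $s_o$ and has $m_o\ge2$ inner states. (An option with one inner state is a primitive action, whose duration is known.) We drop the index $o$ when discussing a single option.

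Following [4], we describe an option by $\theta=(Q,V,r)$. The inner states are $1,\dots,m$, and state 1 is the initial one. The stochastic matrix $[Q\ V]$ gives the transitions to inner states and to decision states. Its first column is zero, since returning to the initial state ends the option.

A *run* starts in state 1. In state $x$ it draws a Bernoulli reward with mean $r(x)$ and independently moves according to row $x$. It stops on reaching a decision state. Its *outcome* $(\tau,R,s')$ consists of its duration, total reward and final state. We write $\bar\tau,\bar R$ for the means and $b$ for the law of $s'$.

The parameters form a polytope $\Theta$ of dimension $d=m(m+S-1)$. We split those whose run terminates almost surely into two sets:

- $\Theta_1$, where every inner state is reachable from state 1;
- $\Theta_0$, where some inner state is not.

For such $\theta$, let $H(\theta)$ be the largest expected remaining duration from a reachable inner state.

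**Assumption 1.** *Every $\theta_o$ belongs to $\Theta_1$, and the induced SMDP is communicating.*

This corresponds to Asm. 1 and 2 of [4]. We call such a collection an *instance*. Every instance is realized by an MDP with options, by giving each option private inner states.

**Observations.** The learner knows the decision states, the starting states and the sizes $m_o$. After each run it receives an observation $Y$, whose law is $\nu_\theta$. In the *SMDP view*, $Y$ is the outcome. In the *inner view*, used by FSUCRL, $Y$ is the whole run. Our subject is the SMDP view, but Sects. 3 and 4 hold for both. An option is *minimal* if no option with fewer inner states has the same outcome law.

**Regret and optimism.** Let $\rho^*$ and $u^*$ be the optimal gain and bias of the SMDP. The gaps
$$g_o=\rho^*\bar\tau_o-\bar R_o+u^*(s_o)-b_o^\top u^*$$
are nonnegative, and each decision state has an option with zero gap. The diameter $D$ is the largest, over distinct decision states, of the minimal expected number of primitive steps from one to the other in the SMDP. We set $D=0$ if $S=1$, and $\tau_{\max}=\max_o\bar\tau_o$. The regret after $n$ decisions is $\Delta(n)=\sum_{i\le n}(\rho^*\tau_i-R_i)$.

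A learner is *$\delta$-optimistic* if it announces a number $\tilde\rho_i\in[0,1]$ before each decision $i\le n$, and $\mathbb P(\exists i:\tilde\rho_i<\rho^*)\le\delta$ on every instance with the given sizes. Its *certified regret* is
$$\tilde\Delta(n)=\sum_{i\le n}(\tilde\rho_i\tau_i-R_i).$$
This is the quantity that analyses based on optimism actually bound. It is observable and, with probability $1-\delta$, at least $\Delta(n)$, like the policy certificates of [10].

## 3 SUCRL with Hidden Inner States

### 3.1 Confidence Bounds and Reachability Tests

**Unreachable states hide long runs.** A spare inner state leaves room for the construction of [8, 9] without changing the size of the option.

**Lemma 1.** *Let $\theta_0\in\Theta_0$ and $\eta\in(0,1)$. There are parameters $\theta_L\in\Theta_1$, $L\ge1$, such that $\nu_{\theta_L}\ge(1-\eta)\nu_{\theta_0}$ and $\bar\tau(\theta_L)\ge\eta L$. Substituting $\theta_L$ for an option of the same size in any instance gives an instance whose optimal gain tends to 1 as $L\to\infty$.*

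**Ruling them out is enough.** A *test* is a possibly randomized rule that sees $N$ independent observations and either *confirms* or does not. It has *level* $\alpha$ if it confirms with probability at most $\alpha$ under every $\theta_0\in\Theta_0$. Its *power* at $\theta$ is its probability of confirming under $\theta$.

**Theorem 1.** *Fix $N\ge1$.*

1. *Take a test of level $\alpha$ and $\varepsilon\in(0,1)$. Let $U=\max_{i\le N}\tau_i/\varepsilon$ if the test confirms, and $U=\infty$ otherwise. Then $\mathbb P_\theta(U<H(\theta))\le\alpha+\varepsilon$ for all $\theta\in\Theta_1$.*
2. *If a statistic $U$ satisfies $\mathbb P_\theta(U<\bar\tau(\theta))\le\alpha$ for all $\theta\in\Theta_1$, then confirming when $U<\infty$ is a test of level $\alpha$.*

Since $\bar\tau\le H$, the two parts are converses, and neither changes the number of executions. A bound on $H$ controls the whole tail of $\tau$ and $R$ (Eq. 5), which is the knowledge that SUCRL assumes.

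**The price of an option.** Let $n^*(\theta)$ be the smallest $N$ for which some test of level $1/16$ has power at least $7/8$ at $\theta$. We call it the *price* of $\theta$. It is governed by the separation
$$\gamma(\theta)=\inf_{\theta_0\in\Theta_0}\Big(1-\sum_y\sqrt{\nu_\theta(y)\nu_{\theta_0}(y)}\Big).$$
Write $\ell(\theta')=\prod_{i\le N}\nu_{\theta'}(Y_i)$, and let $\bar\ell$ be the uniform average of $\ell$ over $\Theta$. The *likelihood test* confirms when
$$\bar\ell\ \ge\ 16\sup_{\theta_0\in\Theta_0}\ell(\theta_0).\tag{1}$$
Tests of this form are familiar from order estimation [11] and universal inference [12].

**Theorem 2.** *Let $\theta\in\Theta_1$. For a universal constant $C$,*
$$\frac1{4\gamma(\theta)}\ \le\ n^*(\theta)\ \le\ \Big\lceil\frac{Cd}{\gamma(\theta)}\log\frac{2d\bar\tau}{\gamma(\theta)}\Big\rceil .$$
*The likelihood test has level $1/16$, and its power is at least $7/8$ once $N$ reaches the upper bound. In the SMDP view, $n^*(\theta)<\infty$ if and only if $\theta$ is minimal.*

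For comparison, in the inner view one can confirm when all $m$ states have been seen. This test has level zero. If $q$ is the smallest probability that a run visits a given inner state, a union bound gives $n^*\le\lceil\log(8m)/q\rceil$. Visiting every state plays a similar role in exact sampling from an observed chain [13].

### 3.2 The Algorithm

HSUCRL uses, for each option and each power of two $N$, a test of level $1/16$ on $N$ observations. The default is the likelihood test, which needs only $m_o$. Set $\iota=\log(20KSn/\delta)$ and $J=\lceil4\iota\rceil$, and let $N_o$ be the current number of executions of $o$.

**Bounding the tail.** For each power of two $N$ with $JN\le N_o$, split the first $JN$ observations of $o$ into $J$ blocks. Compute $U$ from Thm. 1 on each block with $\varepsilon=1/16$, and take the lower median. Each block is tested only once. Let $\hat H_o$ be the smallest of these medians, or $\infty$ if there is none.

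**Confidence sets.** If $\hat H_o<\infty$, let $\mathcal C_o$ be the set of triples $(\tilde R,\tilde\tau,\tilde b)$ such that $\tilde\tau\ge1$, $0\le\tilde R\le\tilde\tau$, $\tilde b$ is a distribution, and
$$|\tilde X-\hat X|\le\hat\sigma_X\sqrt{\frac{2\iota}{N_o}}+\frac{36\hat H_o\iota^2}{N_o}\quad(X=R,\tau),\qquad|\tilde b(s)-\hat b(s)|\le\hat\sigma_s\sqrt{\frac{2\iota}{N_o}}+\frac{5\iota}{N_o}.\tag{2}$$
Here $\hat X,\hat b(s)$ are sample means, and $\hat\sigma_X,\hat\sigma_s$ are the corresponding sample standard deviations. If $\hat H_o=\infty$, let $\mathcal C_o$ contain all triples $(1,1,\tilde b)$, in the manner of R-MAX [14].

The optimistic optimality equation is
$$\forall s,\qquad\max_{o:\,s_o=s}\ \max_{(\tilde R,\tilde\tau,\tilde b)\in\mathcal C_o}\big\{\tilde R-\tilde\rho\,\tilde\tau+\tilde b^\top u\big\}=u(s).\tag{3}$$
Taking the vertices of the polytopes $\mathcal C_o$ as actions gives a finite SMDP. It is communicating, because each $\mathcal C_o$ allows a transition to any decision state. The data transformation used in [2, 4] turns Eq. 3 into the optimality equation of a finite communicating MDP with rewards in $[0,1]$. It therefore has a solution, with $\tilde\rho\in[0,1]$ [15].

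> **Input:** $n$, $\delta$, the starting states $s_o$ and the sizes $m_o$.
>
> **For** each episode **do**
> 1. Compute $\hat H_o$ and $\mathcal C_o$ for every option.
> 2. Solve Eq. 3 for $(\tilde\rho,u)$.
> 3. Announce $\tilde\rho$ and execute a maximizing option at each decision. Stop when some option has been executed $\max\{1,N_o\}$ times in the episode, where $N_o$ is its count at the start of the episode.

Figure 1: HSUCRL.

## 4 Theoretical Analysis

Let $B$ be the largest support size of the $b_o$, and let $H=\max_oH(\theta_o)$. Let $\sigma_r$ and $\sigma_\tau$ be the largest standard deviations of $R$ and $\tau$. Write $n_o^*=n^*(\theta_o)$, and let $n_o$ be the smallest power of two at which the test used for $o$ has power at least $7/8$.

**Theorem 3.** *HSUCRL is $\delta$-optimistic. On every instance, with probability at least $1-\delta$,*
$$\Delta(n)\le\tilde\Delta(n)=O\Big((D\sqrt B+\sigma_r+\sigma_\tau)\sqrt{Kn\iota}+K(DS+H)\iota^4+\underbrace{\iota\sum_on_o\,(\bar\tau_o-\bar R_o+D)}_{\Delta_{\rm test}}\Big).\tag{4}$$

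With the likelihood test, Thm. 2 gives $n_o=\tilde O(d_on_o^*)$. With tests tuned to a given instance, $n_o\le2n_o^*$ on that instance, and the algorithm remains optimistic on all others.

The next result shows that the price must be paid. Define
$$w_o=(1-\rho^*)\bar\tau_o+g_o,\qquad\mathcal K(\theta)=\inf_{\theta_0\in\Theta_0}\mathrm{KL}(\nu_\theta\|\nu_{\theta_0}).$$

**Theorem 4.** *Consider any instance with $\rho^*<1$.*

1. *If some $n_o^*$ is infinite, every $\delta$-optimistic learner announces $\tilde\rho_1=\dots=\tilde\rho_n=1$ with probability at least $1-\delta$.*
2. *If $\delta\le\min\{1/16,1/n\}$, every $\delta$-optimistic learner satisfies*
$$\mathbb E\,\tilde\Delta(n)\ge\frac1{16}\min\Big\{(1-\rho^*)n,\ \sum_on_o^*w_o\Big\}-D-\tau_{\max}.$$
3. *Suppose that a learner, optimistic or not, has $\mathbb E\,\Delta(n)=o(n^a)$ for all $a>0$ on all instances with the given sizes. Then, with the convention $1/0=\infty$,*
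$$\liminf_{n\to\infty}\frac{\mathbb E\,\Delta(n)}{\log n}\ge\sum_{o:\,g_o>0}\frac{g_o}{\mathcal K(\theta_o)}.$$

In the SMDP view, Thms. 2–4 give a dichotomy. *Certified regret $\tilde O(\sqrt n)$ is attainable if all options are minimal, and certified regret is linear otherwise.* With a single decision state, $D=0$ and $w_o=\bar\tau_o-\bar R_o$. With tuned tests, $\Delta_{\rm test}$ then matches the sum in part 2 up to a factor $O(\iota)$.

Parts 1 and 2 do not exclude sublinear regret without a certificate. Part 3 shows that one suboptimal option that is not minimal already excludes logarithmic regret.

**Comparison to SUCRL.** The leading term of Eq. 4 has the form of the SUCRL bound in [4, Eq. 14], and the two algorithms use the same observations. The user-supplied upper bounds on sub-exponential parameters are replaced by the true standard deviations.

**Comparison to FSUCRL.** The bound of [4, Thm. 1] has an additional term that grows as the square root of the number of primitive steps. Its coefficient involves condition numbers and $1/\sqrt{\mu^*}$, where $\mu^*$ is the smallest stationary probability in the irreducible chains associated with the options. Eq. 4 has no such term, since $\Delta_{\rm test}$ is logarithmic in $n$. This holds on every instance in the inner view, and on instances with minimal options in the SMDP view.

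Some dependence on $\mu^*$ is necessary. In both views $n^*\ge13/(16q)$ (App. A). A run visits $x$ on average $\bar\tau\mu(x)$ times [4, Lem. 4], so $q\le\bar\tau\min_x\mu(x)$. The sum in part 2 of Thm. 4 is thus at least $13(1-\rho^*)/(16\mu^*)$.

**The size must be exact.** If the declared size exceeds the true one, the true law comes from $\Theta_0$. By Thm. 1, any valid bound on the duration is then infinite with high probability. Conversely, an option that is not minimal can be handled in the SMDP view by declaring the size of its smallest representation.

## 5 The Price of Concrete Options

The *corridor* is a version of the example in [4, Fig. 1]. State 1 moves to state 2. Each later state stays or advances with probability $1/2$, and advancing from $m$ ends the option in a fixed decision state. All states have the same mean reward.

**Theorem 5.** *In the SMDP view, for $m\ge3$:*

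1. *(Minimality is typical.) Fix the support of $[Q\ V]$ for some $\theta\in\Theta_1$ in which states $2,\dots,m$ have self-loops. Almost every choice of transition probabilities with this support gives a minimal option, whatever the rewards.*
2. *(Corridors are cheap.) The corridor has $n^*=\Theta(m^2)$.*
3. *(Wide options are expensive.) Let $\theta\in\Theta_1$ have $B$ possible final states, and set $H=H(\theta)$ and $\omega=\frac{m-2}{2(B+1)H}$. Then*
$$n^*(\theta)\ge\tfrac25\,2^{\omega},\qquad\mathcal K(\theta)\le2(m+2H+\log B)\,2^{-\omega}.$$

To illustrate part 3, consider the *fan*. State 1 moves to a uniform state $x\in\{2,\dots,m\}$. The run stays there with probability $\lambda_x\in(0,1/2]$ at each step, and otherwise ends in a fixed decision state. All mean rewards are equal. Here $B=1$ and $H\le3$. If the $\lambda_x$ are distinct the fan is minimal (App. E.1). If two coincide, the two states can be merged.

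| Option | Price, inner view | Price, SMDP view |
|---|---|---|
| Corridor | $1$ | $\Theta(m^2)$ |
| Fan, distinct $\lambda_x$ | $O(m\log m)$ | finite, at least $\frac25 2^{(m-2)/12}$ |
| Fan, two equal $\lambda_x$ | $O(m\log m)$ | $\infty$ |

By part 3 of Thm. 4, a fan with a constant gap also makes the coefficient of $\log n$ in the ordinary regret exponential in $m$.

## 6 Conclusions

For minimal options, the number of inner states can replace both the tail parameters of SUCRL and the inner observations of FSUCRL. What those observations provide is a faster test of reachability, and the saving can be exponential.

Some questions remain open. We do not know how to compute the likelihood test efficiently, or whether the factor $d$ in Thm. 2 is needed. Our upper bound holds whether or not options overlap, but our lower bounds concern a learner that knows only their sizes. Knowing that options share state-action pairs may lower the price.

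## A Auxiliary Results and Proof of Theorem 1

**Tails.** By Markov's inequality, a run terminates within $\lfloor2H\rfloor$ steps with probability at least $1/2$ from any reachable state. With the Markov property this gives, for integers $t\ge0$,
$$\mathbb P(\tau>t)\le2^{1-t/(2H)},\qquad\mathbb E(\tau-t)_+\le H\,\mathbb P(\tau>t).\tag{5}$$

**Lemma 2.** *If $\rho\in[0,1]$ and $\bar R_o-\rho\bar\tau_o+b_o^\top u\le u(s_o)$ for all $o$, then $\rho\ge\rho^*$ and $\mathrm{sp}(u):=\max u-\min u\le D$.*

*Proof.* Take a policy that uses only options with zero gap, and a stationary distribution of its chain of decision states. Under this distribution, $\bar R-\rho^*\bar\tau$ averages to zero and $\bar R-\rho\bar\tau$ averages to at most zero. Hence $\rho\ge\rho^*$. Summing $u(s_o)\ge b_o^\top u-\bar\tau_o$ along a fastest policy from $s$ to $s'$ gives $u(s)\ge u(s')-D$. ∎

In particular $\mathrm{sp}(u^*)\le D$, and telescoping gives
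$$\Big|\mathbb E\,\Delta(n)-\mathbb E\sum_{i\le n}g_{o_i}\Big|\le D.\tag{6}$$

**Deleting a state.** For $\theta\in\Theta_1$ and $x\ne1$, define $\theta^{-x}\in\Theta_0$ by redirecting all transitions into $x$ to a fixed decision state. Runs of $\theta$ and $\theta^{-x}$ can be coupled so that they coincide unless the former visits $x$. For the least likely $x$, the laws of $N$ observations are thus within total variation $Nq$. A test of level $1/16$ and power $7/8$ needs total variation at least $13/16$, so $n^*\ge13/(16q)$.

**Proof of Lemma 1.** Arrange the unreachable states of $\theta_0$ in a deterministic path and give them reward 1. Let the last one stay with probability $1-1/L$, and otherwise exit to a uniform decision state. From state 1, enter this path with probability $\eta$, and follow $\theta_0$ otherwise. The result $\theta_L$ lies in $\Theta_1$ and satisfies both inequalities.

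After the substitution the SMDP is still communicating, since the modified option $o$ can end anywhere. Consider the policy that executes $o$ and then returns to $s_o$ as fast as possible. The return does not use $o$, so it takes at most $D$ steps on average. A cycle has mean length at least $\eta L$, and on average at most $\bar\tau(\theta_0)+1+D$ of its steps are unrewarded. By the renewal-reward theorem the gain tends to 1. ∎

**Proof of Theorem 1.** *Part 1.* Let $x$ attain $H=H(\theta)$, and let $T$ be the remaining duration from $x$. For integers $t\ge0$,
$$H=\mathbb E_xT\le t+H\,\mathbb P_x(T>t),$$
so $\mathbb P_x(T\le t)\le t/H$. In particular $\mathbb P_x(T<\varepsilon H)\le\varepsilon$.

If $U<H$, the test confirms and all durations are below $\varepsilon H$. There are two cases.

- No run visits $x$. Then $x\neq1$ and the observations coincide with those of $\theta^{-x}$. The probability that this happens and the test confirms is at most $\alpha$.
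- Some run visits $x$. Then the remaining duration after the first such visit is below $\varepsilon H$. By the strong Markov property this has probability at most $\varepsilon$.

*Part 2.* Fix $\theta_0\in\Theta_0$, $c<\infty$ and $\eta\in(0,1)$. Take $\theta_L$ from Lem. 1 with $\eta L>c$. Then
$$\mathbb P_{\theta_0}(U\le c)\le\mathbb P_{\theta_L}(U\le c)+N\eta\le\alpha+N\eta.$$
Let $\eta\to0$ and then $c\to\infty$. ∎

## B Proof of Theorem 2

For every $\theta'\in\Theta$, terminating or not, let $\nu_{\theta'}(y)$ be the probability of terminating with observation $y$. If $y$ has duration $\tau$, this is a finite sum of products of $2\tau$ nonnegative affine functions of $\theta'$.

For $x\ne1$, let $F_x$ be the face of $\Theta$ on which column $x$ of $Q$ vanishes. Every $\theta_0\in\Theta_0$ has the same law as a point of some $F_x$, because the rows of unreachable states can be changed freely. Conversely, the terminating points of $F_x$ lie in $\Theta_0$ and are dense in $F_x$. By Fatou's lemma,
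$$\sum_y\sqrt{\nu_\theta(y)\nu_{\theta'}(y)}\le1-\gamma\qquad\text{for all }\theta'\in F_x.\tag{7}$$

**Step 1 (Minimality).** If $\gamma=0$, the laws of some sequence in $\bigcup_xF_x$ converge pointwise to $\nu_\theta$. By compactness and continuity, some $\theta'\in\bigcup_xF_x$ has $\nu_{\theta'}=\nu_\theta$. This law has mass one, so $\theta'\in\Theta_0$. Thus $\gamma=0$ exactly when $\nu_\theta$ is the law of a point of $\Theta_0$. In the SMDP view this means that $\theta$ is not minimal, as one sees by removing or adding unreachable states.

**Step 2 (Lower bound).** Let $a=\sum_y\sqrt{\nu_\theta(y)\nu_{\theta_0}(y)}$. The squared total variation between the laws of $N$ observations is at most $1-a^{2N}\le2N(1-a)$. It must be at least $(13/16)^2>1/2$ for every $\theta_0\in\Theta_0$. Hence $N\ge1/(4\gamma)$.

**Step 3 (Level).** Under $\theta_0\in\Theta_0$, the ratio $\bar\ell/\ell(\theta_0)$ has expectation at most one. By Markov's inequality, Eq. 1 holds with probability at most $1/16$.

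**Step 4 (Power).** We use the shrinking argument of [16]. Let $G=1+2\sum_i\tau_i$, and let $F$ be $\Theta$ or one of the $F_x$. For $\theta',\theta''\in F$,
$$\ell\big((1-1/G)\theta'+\theta''/G\big)\ge(1-1/G)^{G-1}\ell(\theta')\ge\ell(\theta')/e.$$
As $\theta''$ varies, these points fill at least a fraction $G^{-d}$ of $F$. Writing $\mathrm{avg}$ for a uniform average, we obtain
$$\bar\ell\ge e^{-1}G^{-d}\ell(\theta),\qquad\sup_{F_x}\sqrt\ell\le\sqrt e\,G^d\,\mathrm{avg}_{F_x}\sqrt\ell.$$
With $Z=\sum_{x\neq1}\mathrm{avg}_{F_x}\sqrt{\ell/\ell(\theta)}$, it follows that
$$\bar\ell\ \ge\ e^{-2}G^{-3d}Z^{-2}\sup_{\Theta_0}\ell .$$

Eq. 7 gives $\mathbb E_\theta Z\le me^{-N\gamma}$, and $\mathbb E_\theta G\le3N\bar\tau$. With probability at least $7/8$, both variables are at most 16 times these bounds. The test then confirms if
$$2N\gamma\ge3d\log(48N\bar\tau)+2\log(64em).$$
This holds for all $N\ge(Cd/\gamma)\log(2d\bar\tau/\gamma)$ when $C$ is large enough. ∎

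## C Proof of Theorem 3

### C.1 The good event

We use the following consequence of [17, Thms. 4 and 10]. Take $N$ i.i.d. variables in $[0,L]$ with mean $\mu$ and standard deviation $\sigma$. With probability at least $1-5e^{-\iota}$,
$$|\hat\mu-\mu|\le\hat\sigma\sqrt{2\iota/N}+5L\iota/N,\qquad\hat\sigma\le\sigma+2L\sqrt{\iota/N}.\tag{8}$$
Here $\hat\sigma^2$ is the unbiased sample variance, set to zero if $N=1$.

Draw $n$ runs of each option in advance. Let $H_o=H(\theta_o)$ and $L_o=\lceil6H_o\iota\rceil\le7H_o\iota$. We require three properties of each option.

- **(E1)** All $n$ durations are at most $L_o$. By Eq. 5, each exceeds $L_o$ with probability at most $e^{-\iota}$.
- **(E2)** All medians with $JN\le n$ are at least $H_o$. If $Jn_o\le n$, the median for $N=n_o$ is finite. Each of these statements fails only if at least half of the $J$ blocks fail, and a block fails with probability at most $1/8$. By Hoeffding's inequality each statement fails with probability at most $e^{-9J/32}\le e^{-\iota}$.
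- **(E3)** Eq. 8 holds at all sample sizes up to $n$ for $\min(\tau,L_o)$, for $\min(R,L_o)$, and for the $S$ indicators of the final state.

Together with two martingale bounds below, these fail with probability at most $20KSn\,e^{-\iota}=\delta$. From now on we assume that they hold.

### C.2 Optimism

Suppose that $\hat H_o<\infty$. Then $H_o\le\hat H_o\le16L_o\le112H_o\iota$. Truncation at $L_o$ leaves the samples unchanged. By Eq. 5 and $R\le\tau$, it changes $\bar\tau_o$ and $\bar R_o$ by at most $H_oe^{-\iota}\le H_o/n$. By Eqs. 2 and 8, the true triple belongs to $\mathcal C_o$. Eq. 3 then yields
$$\bar R_o-\tilde\rho\bar\tau_o+b_o^\top u\le u(s_o).\tag{9}$$

Suppose instead that $\hat H_o=\infty$. Taking $\tilde b$ concentrated on $s_o$ in Eq. 3 gives $\tilde\rho=1$. Taking $\tilde b=b_o$ then gives $b_o^\top u\le u(s_o)$. Since $\bar R_o\le\bar\tau_o$, Eq. 9 holds again.

By Lem. 2, every episode has $\tilde\rho\ge\rho^*$ and $\mathrm{sp}(u)\le D$. This argument does not use minimality, so HSUCRL is $\delta$-optimistic.

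### C.3 Bounding the certified regret

At decision $i$, let $(\tilde\rho,u)$ be the current solution, $o$ the chosen option and $(\tilde R,\tilde\tau,\tilde b)$ its maximizing triple. By Eq. 3,
$$\begin{aligned}\tilde\rho\tau_i-R_i={}&\big[u(s_{i+1})-u(s_i)\big]\\&+\big[\tilde\rho(\tau_i-\bar\tau_o)-(R_i-\bar R_o)+b_o^\top u-u(s_{i+1})\big]\\&+\big[\tilde\rho(\bar\tau_o-\tilde\tau)+(\tilde R-\bar R_o)+(\tilde b-b_o)^\top u\big].\end{aligned}$$

**First term.** It sums to at most $D$ in each episode, and the doubling rule allows $O(K\iota)$ episodes.

**Second term.** Replace $\tau_i$, $R_i$ and their means by the truncated versions. This costs at most $2H$ in total. Truncation does not increase variances, so Freedman's inequality bounds their contribution by $O((\sigma_r+\sigma_\tau)\sqrt{n\iota}+H\iota^2)$. Multiply the increments involving $u$ by the predictable indicator of $\mathrm{sp}(u)\le D$, which equals one on the good event. Azuma's inequality bounds their sum by $O(D\sqrt{n\iota})$. Each of these two bounds fails with probability at most $e^{-\iota}$.

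**Third term.** If $\hat H_o=\infty$, it is at most $\bar\tau_o-\bar R_o+D$. By (E2), such an episode starts with $N_o<Jn_o$. At most $2Jn_o$ executions of $o$ are therefore concerned, and they contribute $O(\Delta_{\rm test})$ in total.

If $\hat H_o<\infty$, both the chosen and the true triple lie in $\mathcal C_o$. By Eqs. 2 and 8 and $\sum_s\sqrt{b_o(s)}\le\sqrt B$, the term is
$$O\Big((D\sqrt B+\sigma_r+\sigma_\tau)\sqrt{\iota/N_o}+(DS\iota+H\iota^3)/N_o\Big).$$
If this is the $j$-th execution of $o$, the count at the start of the episode is at least $j/2$. Summed over decisions, $N_o^{-1/2}$ thus gives at most $3\sqrt{Kn}$, and $N_o^{-1}$ gives at most $2K\iota$.

Adding the three terms proves Eq. 4. ∎

## D Proof of Theorem 4

### D.1 Optimistic learners

Fix an option $o$ and $N\ge0$. An optimistic learner defines a test on $N$ observations of $o$, as follows. Run the learner, simulate the other options from the given instance, and answer executions of $o$ with the observations. Stop after $n$ decisions, or when the learner requests execution $N+1$ of $o$. Confirm if some announcement, including the one preceding that request, was below 1.

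This test has level $\delta$. Indeed, take $\theta_0\in\Theta_0$, $c<1$ and $\eta\in(0,1)$. Lem. 1 gives an instance with optimal gain above $c$, so
$$\mathbb P_{\theta_0}(\text{some announcement is}\le c)\le\delta+N\eta.$$
Let $\eta\to0$ and then $c\to1$.

*Part 1.* If $n_o^*=\infty$, then $\gamma(\theta_o)=0$, and by App. B the law $\nu_{\theta_o}$ is that of a point of $\Theta_0$. The test with $N=n$ therefore confirms with probability at most $\delta$ on the given instance.

*Part 2.* By Eq. 6,
$$\mathbb E\tilde\Delta(n)\ge\mathbb E\sum_i\big[(\tilde\rho_i-\rho^*)\bar\tau_{o_i}+g_{o_i}\big]-D\ge\mathbb E\sum_i\mathbf 1\{\tilde\rho_i=1\}w_{o_i}-\delta n\tau_{\max}-D.$$
Let $E$ be the event that all $n$ announcements equal 1. If $\mathbb P(E)\ge1/16$, the last expectation is at least $(1-\rho^*)n/16$.

Otherwise all prices are finite by part 1. For each $o$, the test with $N=n_o^*-1$ has power below $7/8$. When it does not confirm, either $E$ occurs or $o$ is executed $n_o^*$ times with announcement 1. The latter event thus has probability at least $1/16$. Summing over $o$, the last expectation is at least $\sum_on_o^*w_o/16$. ∎

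### D.2 Ordinary regret

We use the change of measure of [18]. Fix $o$ with $g_o>0$, a parameter $\theta_0\in\Theta_0$ at finite divergence from $\theta_o$, and $\eta\in(0,1)$. Use Lem. 1 to get an instance with gain $\rho'=\rho^*+\epsilon$ for some $\epsilon>0$. Primes refer to this instance.

Let $v=u'-u^*$ and $\chi=\mathrm{sp}(v)$. For every option $j\ne o$,
$$g'_j\ge g'_j-g_j\ge\epsilon+v(s_j)-b_j'^\top v,$$
while $g'_o\ge0\ge v(s_o)-b_o'^\top v-\chi$. If $N_o$ counts the executions of $o$ in $n$ decisions, then
$$\sum_{i\le n}g'_{o_i}\ge\epsilon(n-N_o)-\chi(N_o+1)+M_n,$$
where $M_n=\sum_i(v(s_{i+1})-b_{o_i}'^\top v)$ is a $\mathbb P'$-martingale with bounded increments.

Let $A=\{N_o\le\epsilon n/(2\epsilon+2\chi)\}$. By Azuma's inequality, for large $n$ the left side is at least $\epsilon n/4$ on $A$, outside an event of exponentially small $\mathbb P'$-probability. The left side is nonnegative, and its expectation is $o(n^a)$ for every $a>0$ by Eq. 6. Hence $\mathbb P'(A)\le n^{-1+o(1)}$. Also $\mathbb P(A)\to1$, because $g_o\mathbb EN_o\le\mathbb E\Delta(n)+D$.

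The chain rule and data processing give
$$\mathbb EN_o\cdot\big(\mathrm{KL}(\nu_{\theta_o}\|\nu_{\theta_0})-\log(1-\eta)\big)\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2\ge(1-o(1))\log n.$$
Optimizing over $\eta$ and $\theta_0$ shows that $\liminf\mathbb EN_o/\log n\ge1/\mathcal K(\theta_o)$. Eq. 6 concludes the proof. ∎

## E Proof of Theorem 5

Throughout, $k=m-1$.

### E.1 Minimality is typical

Restrict the first row of $Q$, the matrix $Q$ and the vector $V\mathbf 1$ to states $2,\dots,m$. Call the results $\alpha$, $A$ and $v$, so that $\mathbb P(\tau=t+2)=\alpha A^tv$. The Hankel matrix $(\alpha A^{i+j}v)_{0\le i,j<k}$ depends only on the law of $\tau$. It factors as $M_1M_2$, where $M_1$ has rows $\alpha A^i$ and $M_2$ has columns $A^jv$.

A smaller option with the same law would give this matrix rank below $k$. So $\theta$ is minimal whenever the polynomial $\det M_1\det M_2$ is nonzero. For the fan with distinct $\lambda_x$, both factors are rescaled Vandermonde matrices, which proves its minimality. In general it suffices to find one parameter with the given support at which the polynomial is nonzero. We argue as in structural controllability [19].

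First ignore the row sums and allow zero entries. Put distinct weights $\lambda_x\in(0,1)$ on the self-loops. For each $x$, put weight 1 on the first edge of a shortest path to termination, and weight 0 on the remaining edges. If $\pi_x$ is the set of inner states on the resulting path from $x$, then
$$\sum_tz^t(A^tv)_x=z^{|\pi_x|-1}\prod_{y\in\pi_x}(1-\lambda_yz)^{-1}.$$
These $k$ functions are linearly independent. Indeed, among the states that appear in a nontrivial combination, one with a longest path contributes a pole $1/\lambda_x$ that no other term has. By the Cayley–Hamilton theorem, $\det M_2\ne0$. The same argument on the reversed graph shows that $\det M_1$ is a nonzero polynomial. Their product is therefore nonzero at some $(\alpha,A,v)$ with positive weights on the whole support.

It remains to normalize. Scale $A$ to have spectral radius below 1, and set $W=\mathrm{diag}((I-A)^{-1}v)$, whose diagonal is positive. For a suitable $c>0$, the triple $(c\alpha W,W^{-1}AW,W^{-1}v)$ comes from a stochastic matrix with the given support. These operations multiply the Hankel determinant by a nonzero number. ∎

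### E.2 The corridor

Let $X=\tau-1$. For the corridor, $X$ is a sum of $k$ independent geometric variables with parameter $1/2$. It has mean $2k$, variance $2k$, third central moment $6k$ and fourth central moment $O(k^2)$.

**Step 1 (An inequality for smaller options).** Under $\Theta_0$, $X$ is the absorption time of a chain $(x_t)$ with at most $k-1$ transient states. Every such chain satisfies the discrete Aldous–Shepp inequality [20, 21],
$$\mathbb E[X^2+X]\ge\tfrac k{k-1}(\mathbb EX)^2.\tag{10}$$
We include a proof. Let $h(x)=\mathbb E_xX$ and $\xi_t=h(x_{t+1})-h(x_t)$. The process $h(x_t)+t$, stopped at $X$, is a martingale with increments $\xi_t+1$. Therefore
$$\mathbb EX^2=\mathbb Eh(x_0)^2+\mathbb E\sum_{t<X}\xi_t^2-\mathbb EX.$$
Erasing the loops of the trajectory leaves at most $k-1$ of the $\xi_t$, and they sum to $-h(x_0)$. Thus $\sum_t\xi_t^2\ge h(x_0)^2/(k-1)$, and Jensen's inequality gives Eq. 10.

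With $f(x)=(x-2k)^2+x-4k$, Eq. 10 implies
$$\mathbb Ef(X)\ge\tfrac k{k-1}\big(\mathbb EX-2(k-1)\big)^2\ge0.$$

**Step 2 (A bounded statistic).** The function $f$ is unbounded, so its mean could be carried by runs too rare to observe. We therefore set $z=1-1/k$ and $\varphi(x)=z^xf(x)$.

Kill the chain with probability $1-z$ at each step, and condition it to be absorbed before being killed. The result is a Markov chain on the same states, whose absorption time has law proportional to $z^x\mathbb P(X=x)$. Applying Step 1 to it gives $\mathbb E\varphi(X)\ge0$ throughout $\Theta_0$.

For the corridor, $\mathbb Ez^X=\big(\frac{k-1}{k+1}\big)^k\ge1/9$. The reweighted law is that of a sum of $k$ geometric variables with parameter $(k+1)/(2k)$. Under this law $f$ has mean $-4k/(k+1)\le-8/3$. Hence $\mathbb E\varphi(X)\le-1/4$.

For a universal constant $c_1$ we also have $\sup_{x\ge0}|\varphi(x)|\le c_1k^2$, because $z^x\le e^{-x/k}$. For the corridor, the moments above give $\mathbb E\varphi(X)^2\le\mathbb Ef(X)^2\le c_1k^2$.

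**Step 3 (Upper bound).** Let $\lambda=1/(8c_1k^2)$, and confirm when $\prod_{i\le N}(1-\lambda\varphi(X_i))\ge16$. The factors are positive, and under $\Theta_0$ they have mean at most 1. The level is thus $1/16$.

For the corridor, $\zeta=\log(1-\lambda\varphi(X))$ satisfies
$$\mathbb E\zeta\ge\lambda/4-\lambda^2c_1k^2=\lambda/8,\qquad\mathbb E\zeta^2\le4\lambda^2c_1k^2=\lambda/2.$$
If $N\ge1024/\lambda$, Chebyshev's inequality gives $\sum_i\zeta_i\ge N\lambda/16>\log16$ with probability at least $7/8$. Hence $n^*=O(k^2)$.

**Step 4 (Lower bound).** Compare with a corridor that has one state fewer, the same rewards, and advance probability $(k-1)/(2k)$. With $I=X-k+1$, the likelihood ratio of an outcome is
$$\frac I{k-1}\,(1-1/k)^{-(k-1)}(1+1/k)^{-I}.$$
Apply $\log(1+y)\le y-y^2/2+y^3/3$ to $y=I/(k+1)-1$, and use
$$(k-1)\log(1-1/k)+(k+1)\log(1+1/k)\ge1/k.$$
This gives
$$\mathrm{KL}\le\log\frac{k+1}{k-1}-\frac k{(k+1)^2}+\frac{2k}{(k+1)^3}-\frac1k=O(k^{-2}).$$
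By Pinsker's inequality, $n^*=\Omega(k^2)$. ∎

### E.3 Wide options

Let $X_0$ and $X_1$ count the unrewarded and rewarded steps after the first. The outcome is a function of $(X_0,X_1,s')$ and of the first reward, which is independent of this triple. Set
$$t=\Big\lfloor\frac{m-3}{B+1}\Big\rfloor,\qquad\eta=\mathbb P(X_0+X_1>t)=\mathbb P(\tau>t+1).$$
Since $(t+1)(B+1)\ge m-2$, Eq. 5 gives $\eta\le2^{1-\omega}$.

We build a smaller option that reproduces the short outcomes. Its initial state has mean reward $r(1)$ and selects one of two branches.

- With probability $1-\eta$, it generates the triple from its conditional law given $X_0+X_1\le t$. The run walks along a path of $t$ states with reward 0. After $a\ge0$ of these states, it leaves the path with the conditional probability of $X_0=a$ given $X_0\ge a$. On leaving, it draws $(X_1,s')$ given $X_0=a$. It then enters a deterministic path of states with reward 1 leading to $s'$, at distance $X_1$ from its end. The $B$ paths of this kind have $t$ states each.
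- With probability $\eta$, it enters one further state with mean reward $1/2$. It stays there with probability $1/2$ at each step, and otherwise exits uniformly to the $B$ final states.

This option has $2+(B+1)t\le m-1$ states, so its law is that of some $\theta_0\in\Theta_0$.

Every triple with $X_0+X_1\le t$ has at least its original probability. The two outcome laws are thus within total variation $\eta$, and
$$n^*\ge\frac{13}{16\eta}\ge\frac25\,2^\omega.$$

Every other triple has original probability at most $\eta$, and new probability at least $\eta\,4^{-(X_0+X_1)}/B$. By data processing and Eq. 5,
$$\mathcal K(\theta)\le\mathbb E\big[\mathbf 1\{X_0+X_1>t\}\big((X_0+X_1)\log4+\log B\big)\big]\le\eta\big((t+H)\log4+\log B\big).$$
Since $t\le m/2$, this is at most $2(m+2H+\log B)\,2^{-\omega}$. ∎
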